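# Multilevel ensemble Kalman filtering with accurate observations: sharp cost bounds for linear Gaussian spatial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constant factors, the worst-case cost of computing the Kalman filter mean of a linear Gaussian spatial field by ensemble methods, jointly in the observation noise level and in a tolerance $\varepsilon$ that is small relative to the spread of the filter. The methods see the model only through randomly forced forward solvers with strong error $h^{\beta/2}$ and cost $h^{-d\gamma}$. Only solver calls are charged, the time horizon is fixed, and the error is a root mean square over the data. For fully observed fields, the least cost valid at all noise levels is of order $\varepsilon^{-\max\{2,\,2d(\gamma+1)/\beta\}}$. For $\beta<d(\gamma+1)$ this exceeds the known cost of the multilevel ensemble Kalman filter with a fixed observation model, and for $\beta\le d$ it is attained on a single level. A stochastic heat equation with unknown noise covariance serves as an example.

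**Key words:** multilevel Monte Carlo, ensemble Kalman filter, lower bounds, small observation noise.

## 1. Introduction

In filtering one seeks the distribution of an evolving state given noisy observations of it. For linear Gaussian models this distribution is produced by the Kalman filter [19], but its covariance is often too large to compute when the state is a spatial field. The ensemble Kalman filter (EnKF) [5, 13] estimates the covariance from forward simulations, and needs neither an adjoint nor the coefficients of the model.

Multilevel Monte Carlo (MLMC) [14, 16] saves work by running most simulations on coarse grids. It was combined with the EnKF in [17], and Chernov, Hoel, Law, Nobile and Tempone [7, 8] carried the resulting multilevel EnKF (MLEnKF) over to spatial fields. Suppose a solver with $N=h^{-d}$ degrees of freedom has strong error $h^{\beta/2}$ and cost $N^\gamma$, and put $s=\beta/d$. Up to logarithms, [7, Theorem 1] lowers the cost of accuracy $\varepsilon$ from $\varepsilon^{-2-2\gamma/s}$ to $\varepsilon^{-\max\{2,2\gamma/s\}}$.

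That theorem holds the observation model fixed. Remark 1 of [7] sets aside the "big data case", in which the number $m$ of observations reaches the dimension of the coarsest grid, and anticipates that the algorithm will have to be modified there. The concern of that remark is the arithmetic of the update. More sensors also carry more information, however. Averages over $m$ equal cells, each read with unit noise, measure the field at noise level $\sigma\eqsim m^{-1/2}$, and the constants in [7] depend on $\sigma$.

The present work asks how much of the multilevel saving any modification can retain as $\sigma$ decreases. For linear Gaussian models and a fixed horizon, Theorem 1 gives matching upper and lower bounds on the worst-case solver cost, over all adaptive randomized methods of the kind defined in sub-section 2.3. For fully observed fields, the optimal exponents $\theta$ in the cost $\varepsilon^{-\theta}$ are as follows.

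| Task | $\theta$ | $s=\gamma=1$ |
|---|---|---|
| Mean at a fixed noise level (a factor $\log^2\varepsilon$ appears if $s=\gamma$) | $\max\{2,\ 2\gamma/s\}$ | 2 |
| One linear functional of the mean, uniformly in the noise level | $\max\{2,\ 2\gamma/s+2/(1+s)\}$ | 3 |
| Whole mean, uniformly in the noise level | $\max\{2,\ 2(\gamma+1)/s\}$ | 4 |

The first row shows that the exponents of [7] are optimal. The other two show when they fail to hold uniformly in the observations, and by how much. For $s\le1$ the last exponent is attained on a single level, so that the hierarchy saves at most a constant factor in the worst case. The stochastic heat equation of [7] has $s=1$.

The obstruction is that the gain is a regression on many informative directions, and its coefficients can be invisible to the coarse solvers. The difficulty in the upper bound is that the error of the multilevel covariance can be much larger than $\sigma^2$, so that perturbation estimates for the gain are too weak. The gain will instead be defined by constrained least squares.

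Other analyses of multilevel ensemble Kalman methods, such as [3, 6], also give upper bounds for a fixed observation model. On a single level, Al-Ghattas and Sanz-Alonso [1] bound the update error by an effective dimension, with constants depending on the observations. Hotta and Ota [18] argue that the ensemble size must keep pace with the information in the data. Multilevel and multifidelity covariance estimators are studied in [12, 21]. For quadrature of Lipschitz functionals, optimality of MLMC up to logarithms goes back to Creutzig, Dereich, Müller-Gronbach and Ritter [9]. Theorem 2 below is related to lower bounds for linear algebra without the transpose [11, 15], and its proof uses a Gaussian conditioning argument familiar from [4].

Section 2 sets out the problem and a multilevel method. Section 3 contains the bounds, section 4 treats the heat equation, and section 5 discusses the scope of the results. A lemma on adaptive regression is proved in the appendix.

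## 2. Kalman filtering

### 2.1. General set-up

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $\{\phi_j\}_{j\ge1}$. Hilbert and operator norms are written $\|\cdot\|$, the Hilbert–Schmidt norm is $|\cdot|_{HS}$, and $\|X\|_2^2=\mathbb E\|X\|^2$. Also $(a\otimes b)f=\langle b,f\rangle a$, and $E_M$ is the average over $M$ independent samples.

Let $\mathcal P_\ell$ be the orthogonal projection onto $\mathcal H_\ell=\operatorname{span}\{\phi_j\}_{j\le N_\ell}$, where
$$N_\ell=2^\ell,\qquad h_\ell=N_\ell^{-1/d},\qquad \delta_\ell=h_\ell^{\beta/2}=2^{-s\ell/2},\qquad s=\beta/d>0 .$$
Fix $\gamma\ge1$ and a horizon $n\ge1$. The signal and observations are
$$u_i=\Psi(u_{i-1},\omega_i),\qquad y_i=Hu_i+\eta_i\in\mathbb R^m,\qquad \eta_i\sim N(0,\Gamma),\qquad 1\le i\le n,$$
with $H$ bounded and linear, $\Gamma>0$, and $u_0,\omega_i,\eta_i$ all independent. The $\omega_i$ are identically distributed. The model and its solvers have the form
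$$\Psi(u,\omega)=Fu+\xi(\omega),\qquad \Psi^\ell(u,\omega)=F_\ell u+\xi^\ell(\omega)\in\mathcal H_\ell .$$

**Assumption 1.** The variable $u_0$ is centered Gaussian, and $(\xi,\xi^0,\xi^1,\dots)$ is jointly centered Gaussian. The maps $F,F_\ell$ are linear, and for all $\ell\ge0$:

(i) each of $\|F\|$, $\|F_\ell\|$, $\|\xi\|_2$, $\|u_0\|_2$ is at most $c_\Psi$;

(ii) each of $\|F-F_\ell\|$, $\|\xi-\xi^\ell\|_2$, $\|(I-\mathcal P_\ell)u_0\|_2$ is at most $c_\Psi\delta_\ell$.

This is the linear Gaussian form of the hypotheses of [7]. The constant $c_\Psi$ is fixed, and is taken above a threshold depending only on $s$ so that the examples below qualify. Constants in $\lesssim$ and $\eqsim$ depend only on $s,\gamma,n,c_\Psi$. In particular they do not depend on $m$, $H$ or $\Gamma$.

Let $U=(u_1,\dots,u_n)\in\mathcal H^n$, and let $U^\ell\in\mathcal H_\ell^n$ be the path that $\Psi^\ell$ produces from $\mathcal P_\ell u_0$ with the same forcing. Since
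$$\|u_i-u_i^\ell\|_2\le c_\Psi\|u_{i-1}-u^\ell_{i-1}\|_2+c_\Psi\delta_\ell(1+\|u_{i-1}\|_2),$$
there is $c_1=c_1(n,c_\Psi)\ge1$ with
$$\|U\|_2\le c_1,\qquad \|U-U^\ell\|_2\le c_1\delta_\ell. \tag{2.1}$$

Write $N(\hat m_n,\hat C_n)$ for the law of $u_n$ given $y_1,\dots,y_n$. The observations are described by two numbers $0<\sigma\le\tau\le1$.

**Assumption 2.** (i) $\|\Gamma^{-1/2}H\|\le1/\sigma$. (ii) $\|\hat C_n\|^{1/2}\le\bar\tau:=2c_1\tau$.

Thus $\sigma$ is the noise level and $\tau$ measures the uncertainty left in the worst direction. For $\tau=1$, condition (ii) is no restriction. The case $\tau=\sigma$ will be called *fully observed*. It occurs, for example, when $H$ returns the first $N_\ell$ coefficients, $\Gamma=\sigma^2I$ and $\delta_\ell\le\sigma$, as one sees by using $y_n$ itself to estimate $u_n$.

The quantity of interest is $\Pi u_n$, where $\Pi$ is an orthogonal projection of rank at most $k\in\mathbb N\cup\{\infty\}$. Its conditional law given the data is denoted by $\hat\mu_n$. The case $k=1$ is a linear functional, and $k=\infty$ allows the whole field. Let $\mathcal F_k(\sigma,\tau)$ be the class of all such problems satisfying Assumptions 1 and 2, with $m$ arbitrary.

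### 2.2. Some details on the gain and least squares

Stack the vectors $\Gamma^{-1/2}y_i$ as $Y=\mathsf HU+\eta$, so that $\eta\sim N(0,I_{nm})$ and $\|\mathsf H\|\le1/\sigma$. Define $P:\mathcal H^n\to\mathcal H$ by $PU=\Pi u_n$, and put
$$C=\mathbb E[U\otimes U],\qquad \Sigma=\mathsf HC\mathsf H^*+I,\qquad K=PC\mathsf H^*\Sigma^{-1},\qquad T=P-K\mathsf H .$$
Then $\Pi\hat m_n=KY$. The residual $PU-KY=TU-K\eta$ is independent of $Y$, and
$$\Pi\hat C_n\Pi=TCT^*+KK^*. \tag{2.2}$$
For a trace-class operator $Q\ge0$ and a linear map $K':\mathbb R^{nm}\to\mathcal H$, let
$$R(K';Q)=\operatorname{Tr}\big[(P-K'\mathsf H)Q(P-K'\mathsf H)^*\big]+|K'|_{HS}^2 .$$
Since $R(K';C)=\|PU-K'Y\|_2^2$, orthogonality gives
$$R(K';C)-R(K;C)=|(K'-K)\Sigma^{1/2}|_{HS}^2. \tag{2.3}$$

### 2.3. Ensemble methods

An *ensemble method* is given the data, $H$, $\Gamma$, $\Pi$, the law of $u_0$ and the parameters of the class. It learns about the dynamics only through *calls*. In a call it chooses a level $\ell$ and pays $N_\ell^\gamma$. A fresh $\omega$ is then drawn and kept hidden, and the method may evaluate $\Psi^j(u,\omega)$ for any $j\le\ell$ and any number of states $u$.

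The method may randomize, may base each choice on everything seen so far, and pays nothing for other computations. It ends by returning some $\tilde m\in\mathcal H$. The EnKF and the MLEnKF of [7] are of this type.

Consider the methods for which $\|\tilde m-\Pi\hat m_n\|_2\le\varepsilon$ on every problem in $\mathcal F_k(\sigma,\tau)$, the expectation being over both the data and the simulations. The infimum of their worst-case expected costs is denoted by $\mathrm{Cost}_k(\varepsilon;\sigma,\tau)$.

### 2.4. A multilevel method with constrained gain

The following method assimilates all $n$ observations together, as the ensemble smoother [22] does. Choose levels $\ell_0\le L$ and sample sizes $M_\ell$. With independent samples on different levels, form
$$C^{\rm ML}=E_{M_{\ell_0}}[U^{\ell_0}\otimes U^{\ell_0}]+\sum_{\ell=\ell_0+1}^LE_{M_\ell}[U^\ell\otimes U^\ell-U^{\ell-1}\otimes U^{\ell-1}].$$
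Let $\tilde C$ be obtained from $C^{\rm ML}$ by setting its negative eigenvalues to zero, a device from [17]. Define
$$\tilde K=\operatorname*{arg\,min}_{\|K'\|\le\bar\tau}R(K';\tilde C). \tag{2.4}$$
The objective is strongly convex, so the minimizer exists and is unique. Its range lies in $\Pi\mathcal H_L$, so (2.4) is a finite-dimensional convex program.

Next draw a second, independent ensemble of the same sizes. Its paths are denoted by $V^\ell$, and each coupled pair shares a perturbation $\eta'\sim N(0,I_{nm})$. Update the members as in [5],
$$\hat v^\ell=PV^\ell+\tilde K(Y-\mathsf HV^\ell-\eta'),$$
and set
$$\hat\mu_n^{\rm ML}(\varphi)=E_{M_{\ell_0}}[\varphi(\hat v^{\ell_0})]+\sum_{\ell=\ell_0+1}^LE_{M_\ell}[\varphi(\hat v^\ell)-\varphi(\hat v^{\ell-1})].$$
The mean is estimated by taking $\varphi(u)=u$. The cost is $2n\sum_\ell M_\ell N_\ell^\gamma$.

## 3. Theoretical Results

The bounds are stated in terms of
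$$r=\lfloor\sigma^{-2/(1+s)}\rfloor,\qquad q=\min\{k,\lfloor\tau^{-2/(1+s)}\rfloor\},\qquad \rho=\tau\sqrt q,\qquad \kappa=\tau/\sigma .$$
Lemma 1 will show that $r$ bounds the effective number of directions in which the signal exceeds the noise, and that $\rho$ bounds the spread of $\hat\mu_n$. Note that
$$1\le q\le r,\qquad r\sigma^2\le r^{-s},\qquad \rho^2\le q^{-s},\qquad \sigma^{-2}\eqsim r^{1+s}. \tag{3.1}$$
Let $\ell_*$ be the smallest level with $\delta_{\ell_*}^2\le q\sigma^2$. Then $\delta_{\ell_*}^2\eqsim q\sigma^2$ and $\kappa\delta_{\ell_*}\le\rho$. For $0<t\le1/2$, denote the usual MLMC cost by
$$\mathcal W(t)=\begin{cases}t^{-2},&\beta>d\gamma,\\ t^{-2}\log^2t,&\beta=d\gamma,\\ t^{-2d\gamma/\beta},&\beta<d\gamma.\end{cases}$$

**Theorem 1 (Optimal cost).** *There is a constant $c_0\in(0,1/2]$ such that, for all $k$, all $0<\sigma\le\tau\le1$ and all $0<\varepsilon\le c_0\rho$,*
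$$\mathrm{Cost}_k(\varepsilon;\sigma,\tau)\eqsim r\,(q\sigma^2)^{-\gamma/s}\,\mathcal W(\varepsilon/\rho). \tag{3.2}$$
*The upper bound is attained by the method of sub-section 2.4 with $\ell_0=\ell_*$. On $\mathcal F_k(\sigma,\tau)$ that method satisfies $\|\hat\mu_n^{\rm ML}(\varphi)-\hat\mu_n(\varphi)\|_2\le\varepsilon$ for every 1-Lipschitz map $\varphi$ from $\mathcal H$ to a separable Hilbert space.*

In words, filtering costs as much as $r$ MLMC computations whose coarsest level is $\ell_*$. The levels below $\ell_*$ can be discarded. With no hypothesis on the filter covariance, that is for $\tau=1$, the cost is of order $\sigma^{-2\gamma/s-2/(1+s)}\mathcal W(\varepsilon)$. For fully observed fields it stays bounded as $\sigma\to0$.

**Corollary 1 (Cost uniformly in the noise level).** *For $0<\varepsilon\le c_0$,*
$$\sup_{0<\sigma\le1}\mathrm{Cost}_\infty(\varepsilon;\sigma,\sigma)\eqsim\varepsilon^{-\max\{2,\;2(\gamma+1)/s\}},$$
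$$\sup_{0<\sigma\le1}\mathrm{Cost}_1(\varepsilon;\sigma,\sigma)\eqsim\varepsilon^{-\max\{2,\;2\gamma/s+2/(1+s)\}}.$$

For $\gamma=1$, the cost $\varepsilon^{-2}$ is available at a fixed noise level whenever $s>1$. Uniformly in the noise level, it is available for a linear functional exactly when $s\ge(1+\sqrt5)/2$, and for the whole mean exactly when $s\ge2$.

The upper bound is prepared by four lemmas, all concerning a problem in $\mathcal F_k(\sigma,\tau)$. Put $S=C+\sigma^2I$. The standard Gaussian facts (G1)–(G4) used below are listed in the appendix.

**Lemma 1 (Gain, dimension and spread).**

(i) $\|K\|\le\bar\tau$, $\|T\|\lesssim\kappa$ *and* $\|TS^{1/2}\|\lesssim\tau$.

(ii) $\|S^{-1/2}U\|_2^2\lesssim r$, *and* $\|S^{-1/2}U^\ell\|_2^2\lesssim r$ *for* $\ell\ge\ell_*$.

(iii) $\|TU\|_2^2\le\operatorname{Tr}(\Pi\hat C_n\Pi)\lesssim\rho^2$.

*Proof.* By (2.2), both $\|K\|$ and $\|TC^{1/2}\|$ are at most $\bar\tau$. Hence $\|T\|\le1+\bar\tau/\sigma$ and $\|TS^{1/2}\|^2\le\bar\tau^2+\sigma^2\|T\|^2$, which gives (i).

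Since $U^j$ takes values in a space of dimension $nN_j$, the eigenvalues of $C$ after the largest $nN_j$ sum to at most $c_1^2\delta_j^2$. Therefore
$$\|S^{-1/2}U\|_2^2=\operatorname{Tr}(CS^{-1})\le nN_j+c_1^2\delta_j^2/\sigma^2 .$$
Taking $N_j\eqsim r$ gives the first part of (ii). The second follows from $\|S^{-1/2}(U^\ell-U)\|_2\le c_1\delta_\ell/\sigma\le c_1\sqrt q$.

The first inequality in (iii) follows from (2.2). The trace is at most $k\bar\tau^2$. It is also at most
$$\operatorname{Tr}\hat C_n\le N_j\bar\tau^2+\|(I-\mathcal P_j)u_n\|_2^2\le N_j\bar\tau^2+c_1^2\delta_j^2 .$$
Taking $N_j\eqsim\tau^{-2/(1+s)}$ completes the proof. ∎

In the next three lemmas it is assumed that
$$\ell_0\ge\ell_*,\qquad M:=M_{\ell_0}\ge c_2r, \tag{3.3}$$
where $c_2$ is a sufficiently large constant. The errors will be measured by
$$\mathcal E^2=\kappa^2\delta_L^2+\frac{r\rho^2}{M}+r\kappa^2\sum_{\ell=\ell_0+1}^L\frac{\delta_\ell^2}{M_\ell}.$$
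Let $C^{\rm MC}=E_M[U\otimes U]$ be formed from the exact paths coupled to the level $\ell_0$ samples in $C^{\rm ML}$. It is used only in the analysis. Define the event
$$\mathcal G=\{C-C^{\rm MC}\le S/2\}.$$
The vector $S^{-1/2}U$ has covariance at most $I$, with trace $\lesssim r$. So (G4) and (3.3) give
$$\mathbb P(\mathcal G^c)\le e^{-cM} \tag{3.4}$$
for an absolute constant $c>0$.

The next lemma describes the form of the covariance error, and shows that removing the negative eigenvalues preserves this form.

**Lemma 2 (Form of the multilevel covariance error).** *On $\mathcal G$ there are operators $X$ and $D\ge0$ such that*
$$\tilde C=C^{\rm MC}+XS^{1/2}+S^{1/2}X^*+D,\qquad \kappa^2\,\mathbb E\big[(|X|_{HS}^2+\operatorname{Tr}D)1_{\mathcal G}\big]\lesssim\mathcal E^2 .$$

*Proof.* Put $\check U^{\ell_0}=U$, and $\check U^\ell=U^{\ell-1}$ for $\ell>\ell_0$. Then
$$C^{\rm ML}-C^{\rm MC}=\sum_{\ell=\ell_0}^LE_{M_\ell}[U^\ell\otimes U^\ell-\check U^\ell\otimes\check U^\ell].$$
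The centered part of this sum is $X_1S^{1/2}+S^{1/2}X_1^*$, where
$$X_1=\tfrac12\sum_{\ell=\ell_0}^L(E_{M_\ell}-\mathbb E)\big[(U^\ell-\check U^\ell)\otimes S^{-1/2}(U^\ell+\check U^\ell)\big].$$
Independence, (G1) and Lemma 1(ii) give $\mathbb E|X_1|_{HS}^2\lesssim r\sum_{\ell=\ell_0}^L\delta_\ell^2/M_\ell$.

With $e=U^L-U$, the mean of the sum is
$$\mathbb E[U^L\otimes U^L]-C=X_2S^{1/2}+S^{1/2}X_2^*+D_0,\qquad X_2=\mathbb E[e\otimes S^{-1/2}U],\quad D_0=\mathbb E[e\otimes e].$$
Since $S^{-1/2}U$ has covariance at most $I$, one has $\|X_2^*f\|\le\|\langle e,f\rangle\|_2$ for every $f$. Summing squares over an orthonormal basis gives $|X_2|_{HS}^2\le\operatorname{Tr}D_0\le c_1^2\delta_L^2$. As $\kappa\delta_{\ell_0}\le\rho$, the assertion holds for $C^{\rm ML}$ in place of $\tilde C$, with $X_0=X_1+X_2$ and $D_0$.

Now let $-\mu_i<0$ be the negative eigenvalues of $C^{\rm ML}$, with orthonormal eigenvectors $f_i$, so that $\tilde C=C^{\rm ML}+\sum_i\mu_if_i\otimes f_i$. Put $\alpha_i=\langle f_i,C^{\rm MC}f_i\rangle^{1/2}$ and $x_i=\|X_0^*f_i\|$. Then $\sum_ix_i^2\le|X_0|_{HS}^2$. On $\mathcal G$ one has $S\le2(C^{\rm MC}+\sigma^2I)$, and so
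$$\mu_i\le-\alpha_i^2+2x_i\|S^{1/2}f_i\|\le-\alpha_i^2+2\sqrt2\,x_i(\alpha_i+\sigma)\le2x_i^2+3\sigma x_i .$$
Write $\mu_i'=\min\{\mu_i,2x_i^2\}$ and $\mu_i''=\mu_i-\mu_i'\le3\sigma x_i$. The required operators are
$$D=D_0+\sum_i\mu_i'f_i\otimes f_i,\qquad X=X_0+\tfrac12\Big(\sum_i\mu_i''f_i\otimes f_i\Big)S^{-1/2}.$$
Indeed $\operatorname{Tr}D\le\operatorname{Tr}D_0+2|X_0|_{HS}^2$, and $|X|_{HS}\le\frac52|X_0|_{HS}$ because $\|S^{-1/2}\|\le1/\sigma$. ∎

**Lemma 3 (Error of the constrained gain).** *The quantity $x=|(\tilde K-K)\Sigma^{1/2}|_{HS}$ satisfies $\mathbb Ex^2\lesssim\mathcal E^2$.*

*Proof.* Put $G=(\tilde K-K)\mathsf H$. The constraint in (2.4), Lemma 1(i) and the inequality $\mathsf HS\mathsf H^*\le\Sigma$ give
$$\|G\|\lesssim\kappa,\qquad |GS^{1/2}|_{HS}\le x,\qquad |G|_{HS}\le x/\sigma .$$
By Lemma 1(i), $K$ is admissible in (2.4), so $R(\tilde K;\tilde C)\le R(K;\tilde C)$. Together with (2.3) this yields $x^2\le\mathcal Q(\tilde C-C)$, where for self-adjoint $Z$
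$$\mathcal Q(Z)=\operatorname{Tr}[TZT^*]-\operatorname{Tr}[(T-G)Z(T-G)^*]=2\operatorname{Tr}[TZG^*]-\operatorname{Tr}[GZG^*].$$
On $\mathcal G$, the linear functional $\mathcal Q$ is bounded separately on the three parts of $\tilde C-C$ given by Lemma 2.

For $Z_1=C^{\rm MC}-C$, the definition of $\mathcal G$ gives
$$\mathcal Q(Z_1)\le2|TZ_1S^{-1/2}|_{HS}\,x+x^2/2 .$$
For $Z_2=XS^{1/2}+S^{1/2}X^*$, Lemma 1(i) gives
$$\mathcal Q(Z_2)\le2\big(\|T\|+\|TS^{1/2}\|/\sigma+\|G\|\big)|X|_{HS}\,x\lesssim\kappa|X|_{HS}\,x .$$
For $D\ge0$, the first expression for $\mathcal Q$ gives $\mathcal Q(D)\le\|T\|^2\operatorname{Tr}D$.

Young's inequality now shows that, on $\mathcal G$,
$$x^2\lesssim|TZ_1S^{-1/2}|_{HS}^2+\kappa^2(|X|_{HS}^2+\operatorname{Tr}D).$$
By (G1) and Lemma 1,
$$\mathbb E|TZ_1S^{-1/2}|_{HS}^2\le M^{-1}\mathbb E\big[\|TU\|^2\|S^{-1/2}U\|^2\big]\lesssim r\rho^2/M .$$
With Lemma 2 this gives $\mathbb E[x^21_{\mathcal G}]\lesssim\mathcal E^2$.

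Off $\mathcal G$ a crude bound suffices. By (2.3), $x^2\le R(\tilde K;C)\lesssim\kappa^2+|\tilde K|_{HS}^2$, and $|\tilde K|_{HS}^2\le R(0;\tilde C)\le\operatorname{Tr}\tilde C$. The last quantity is at most the trace norm of $C^{\rm ML}$, hence at most
$$E_M\|U^{\ell_0}\|^2+\sum_{\ell>\ell_0}E_{M_\ell}\big[\|U^\ell-U^{\ell-1}\|\,\|U^\ell+U^{\ell-1}\|\big].$$
The $L^2$ norm of this expression is $\lesssim1+\sum_\ell\delta_\ell\lesssim1$. By (3.4), $\mathbb E[x^21_{\mathcal G^c}]\lesssim\kappa^2e^{-cM/2}$. Finally $\kappa^2\le\rho^2\sigma^{-2}\lesssim\rho^2M^{1+s}$, so this contribution is $\lesssim\rho^2/M$. ∎

**Lemma 4 (Error of the empirical measure).** *For every 1-Lipschitz map $\varphi$ into a separable Hilbert space, $\|\hat\mu_n^{\rm ML}(\varphi)-\hat\mu_n(\varphi)\|_2\lesssim\mathcal E$.*

*Proof.* Let $V$ be the exact path coupled to $V^\ell$, and put $\hat v=KY+TV-K\eta'$. Given $(Y,\tilde K)$, the law of $\hat v$ is $\hat\mu_n$, by (2.2). With $\tilde T=P-\tilde K\mathsf H$, which has norm $\lesssim\kappa$,
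$$\hat v^\ell-\hat v=\tilde T(V^\ell-V)+(\tilde K-K)(Y-\mathsf HV-\eta'),\qquad \hat v^\ell-\hat v^{\ell-1}=\tilde T(V^\ell-V^{\ell-1}).$$
The vector $Y-\mathsf HV-\eta'$ has law $N(0,2\Sigma)$ and is independent of $\tilde K$. Lemmas 3 and 1(iii) therefore give
$$\|\hat v^L-\hat v\|_2\lesssim\mathcal E,\qquad \|\hat v^{\ell_0}-KY\|_2\lesssim\rho+\mathcal E,\qquad \|\hat v^\ell-\hat v^{\ell-1}\|_2\lesssim\kappa\delta_\ell .$$
Given $(Y,\tilde K)$, the summands of $\hat\mu_n^{\rm ML}(\varphi)$ are independent and their means telescope. The first bound controls the conditional bias. By the other two, the expected conditional variance is
$$\lesssim\frac{\rho^2+\mathcal E^2}{M}+\kappa^2\sum_{\ell>\ell_0}\frac{\delta_\ell^2}{M_\ell}\lesssim\mathcal E^2 .\qquad ∎$$

Both halves of the main proof use the elementary relation
$$t^{-2}\Lambda^2\eqsim\mathcal W(t),\qquad \Lambda:=\sum_{j=0}^J2^{(\gamma-s)j/2},\qquad\text{valid when }\delta_J\eqsim t\le\tfrac12 . \tag{3.5}$$

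*Proof of Theorem 1, upper bound.* Let $t$ be a small constant multiple of $\varepsilon/\rho$, and let $J$ be the smallest integer with $\delta_J\le t$. Take
$$\ell_0=\ell_*,\qquad L=\ell_*+J,\qquad M_{\ell_*+j}=\big\lceil r\,t^{-2}\Lambda\,2^{-(s+\gamma)j/2}\big\rceil .$$
Then (3.3) holds. Since $\kappa\delta_{\ell_*+j}\le\rho\delta_j$, one has $\mathcal E^2\le2\rho^2t^2$, and Lemma 4 gives error at most $\varepsilon$. By (3.5), the cost is
$$\lesssim N_{\ell_*}^\gamma\big(rt^{-2}\Lambda^2+2^{\gamma J}\big)\lesssim rN_{\ell_*}^\gamma\mathcal W(t).$$
As $N_{\ell_*}\eqsim(q\sigma^2)^{-1/s}$, this is the right-hand side of (3.2). ∎

*Proof of Theorem 1, lower bound.* Let $t>0$, with $200nt^2\le1$, be a parameter to be fixed at the end. Let $J$ be the largest integer with $\delta_J^2\ge200nt^2$, and put
$$v_j=t^2\Lambda^{-1}2^{(\gamma-s)j/2},\qquad 0\le j\le J .$$
Then $\sum_jv_j=t^2$. Draw independent $q\times r$ matrices $\Theta_j$ with independent $N(0,v_j/r)$ entries, and let $\Theta=\sum_j\Theta_j$. These matrices are the unknown coefficients of the model.

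*Step 1: the model.* Take $u_0=0$ and $F=F_\ell=0$. The forcing consists of independent standard Gaussian vectors $a\in\mathbb R^r$ and $b,\zeta_0,\dots,\zeta_J\in\mathbb R^q$. Divide the first $m=q+r+q$ coordinates into three blocks and set
$$\xi=\Big(\tau b,\ \ \sigma a,\ \ \sigma b+\sigma\sum_{j=0}^J(\Theta_ja+\delta_j\zeta_j)\Big),$$
with all other coordinates zero. Let $\xi^{[i]}$ be the same vector with the sum restricted to $j\le i$, and define $\xi^\ell=\mathcal P_\ell\xi^{[\ell-\ell_*]}$.

Let $H$ return the first $m$ coordinates, let $\Gamma=\operatorname{diag}(\tau^2I_q,\sigma^2I_{r+q})$, and let $\Pi$ project onto the first block. Assumption 2 holds because $\|\Gamma^{-1/2}H\|=1/\sigma$ and $\hat C_n\le\tau^2I$.

*Step 2: the model is usually admissible.* One has
$$\mathbb E\sum_j\frac{|\Theta_j|_{HS}^2}{\delta_j^2}\le qt^2\sum_{j\le J}\delta_j^{-2}\lesssim q ,$$
and $\mathbb E\|\Theta\|\le2t$ by (G3). Hence there is an event $\mathcal A$, determined by the $\Theta_j$ and of probability at least $49/50$, on which $\|\Theta\|\le200t$ and $|\Theta_j|_{HS}\lesssim\sqrt q\,\delta_j$ for all $j$. On $\mathcal A$,
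$$\|\xi-\xi^{[\ell-\ell_*]}\|_2\lesssim\sigma\sqrt q\,2^{-s(\ell-\ell_*)/2}\lesssim\delta_\ell .$$

It remains to bound $(I-\mathcal P_\ell)\xi$. By (3.1), the first block of $\xi$ has mean square at most $q^{-s}$, and $\mathcal P_\ell$ alters it only if $N_\ell<q$. The other blocks have mean square $\lesssim r\sigma^2\le r^{-s}$, and $\mathcal P_\ell$ alters them only if $N_\ell<3r$. Thus $\|\xi\|_2\lesssim1$ and $\|(I-\mathcal P_\ell)\xi\|_2\lesssim\delta_\ell$. All constants in this step depend only on $s$, so on $\mathcal A$ the problem belongs to $\mathcal F_k(\sigma,\tau)$.

*Step 3: the filter mean reveals a product with $\Theta$.* For fixed coefficients the states are independent over time, so $\hat m_n$ depends only on $y_n$. The blocks of $\Gamma^{-1/2}y_n$ are
$$z_1=b+\eta^{(1)},\qquad z_2=a+\eta^{(2)},\qquad z_3=b+\Theta a+\sum_j\delta_j\zeta_j+\eta^{(3)},$$
with standard Gaussian noises. Given $z_1$ and $z_2$, the vectors $b$ and $a$ are independent, with means $z_1/2$ and $z_2/2$ and covariances $I/2$. The innovation $\iota=z_3-z_1/2-\Theta z_2/2$ therefore has covariance
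$$\Xi=\alpha I+\tfrac12\Theta\Theta^\top,\qquad \alpha=\tfrac32+\sum_j\delta_j^2\eqsim1 .$$
It follows that
$$\tau^{-1}\Pi\hat m_n=\tfrac12z_1+\tfrac12\Xi^{-1}\iota=\tfrac12z_1+\tfrac1{2\alpha}\iota+e,$$
where the mean square of $e$, for fixed coefficients, is $\frac14\operatorname{Tr}[(\Xi^{-1}-\alpha^{-1}I)^2\Xi]\le q\|\Theta\|^4$.

Put $g=z_2/\|z_2\|$. From any output $\tilde m$ one can form
$$\hat\theta=\|z_2\|^{-1}\big((2\alpha-1)z_1+2z_3-4\alpha\tau^{-1}\Pi\tilde m\big),$$
and this vector satisfies
$$\|\hat\theta-\Theta g\|\le4\alpha\|z_2\|^{-1}\big(\tau^{-1}\|\tilde m-\Pi\hat m_n\|+\|e\|\big). \tag{3.6}$$

*Step 4: a cheap method cannot learn this product.* Suppose a method has error at most $\varepsilon$ and expected cost at most
$$\mathcal B=10^{-4}\,rN_{\ell_*}^\gamma t^{-2}\Lambda^2$$
throughout $\mathcal F_k(\sigma,\tau)$. Run it on the random problem, and replace its output by zero if it fails to halt or is about to spend more than $50\mathcal B$.

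The observer of Lemma 5, with $w_j=\delta_j$, can simulate this run. Its $n$ free samples produce the data. A call below level $\ell_*$ needs no sample, and a call at level $\ell\ge\ell_*$ needs one sample of depth $\min\{\ell-\ell_*,J\}$. Since $\gamma\ge1$, the counts $\nu_j$ in that lemma satisfy $\sum_j\nu_j2^{\gamma j}\le100\mathcal B/N_{\ell_*}^\gamma$. Now $v_j^2/w_j^2=t^4\Lambda^{-2}2^{\gamma j}$ and $\Lambda^2\ge2^{(\gamma-s)J}$, so
$$\sum_j(nr+\nu_j)\frac{v_j^2}{w_j^2}\le\frac{2nrt^4}{\delta_J^2}+\frac{rt^2}{100}\le\frac{rt^2}{50}.$$
Lemma 5 gives
$$\mathbb P\big(\|\hat\theta-\Theta g\|\ge t\sqrt{q/(20r)}\big)\ge\tfrac14 . \tag{3.7}$$

On the other hand, by Markov's inequality and (G2), the following hold together with probability at least $9/10$:

- $\mathcal A$ occurs and the run is not interrupted;
- $\|\tilde m-\Pi\hat m_n\|\le8\varepsilon$;
- $\|e\|\lesssim\sqrt q\,t^2$ and $\|z_2\|\gtrsim\sqrt r$.

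In that case (3.6) gives $\|\hat\theta-\Theta g\|\le c_3\sqrt{q/r}\,(\varepsilon/\rho+t^2)$, with $c_3$ depending only on $s$.

Choose $t=10c_3\varepsilon/\rho$, and choose $c_0$ so small that $c_3t\le1/10$ and $200nt^2\le1$. The last bound is then at most $\frac t5\sqrt{q/r}$, which contradicts (3.7). Hence $\mathrm{Cost}_k(\varepsilon;\sigma,\tau)\ge\mathcal B$, and (3.5) completes the proof. ∎

**Remark 1.** The problems just constructed satisfy Assumptions 1 and 2 of [7]. They use only $m\le3r$ observations. For $\tau=\sigma$ these are simply the first $m$ coefficients of the field in white noise.

*Proof of Corollary 1.* Let $\tau=\sigma$, so that $q\sigma^2=\rho^2$. If $k=\infty$, then $\rho\eqsim\sigma^{s/(1+s)}$ and $r\eqsim\rho^{-2/s}$. If $k=1$, then $\rho=\sigma$. In both cases (3.2) becomes $\rho^{-\theta}\mathcal W(\varepsilon/\rho)$, with
$$\theta=2(\gamma+1)/s\quad(k=\infty),\qquad \theta=2\gamma/s+2/(1+s)\quad(k=1).$$
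The lower bounds follow by taking first $\sigma=1$, and then $\sigma$ with $\varepsilon/c_0\le\rho\lesssim\varepsilon$.

Since $\theta>2\gamma/s$, one has $\mathcal W(t)\lesssim t^{-\max\{2,\theta\}}$. As $\rho\le1$, this gives the upper bounds when $\varepsilon\le c_0\rho$.

If $\varepsilon>c_0\rho$, choose $\sigma'\in[\sigma,1]$ whose spread $\rho'$ satisfies $\varepsilon/c_0\le\rho'\lesssim\varepsilon$. Add independent noise to the data so that $\Gamma$ becomes $(\sigma'/\sigma)^2\Gamma$. Applying the old gain to the new data shows that the new filter covariance is at most $(\sigma'/\sigma)^2\hat C_n$. The new problem thus lies in $\mathcal F_k(\sigma',\sigma')$, and can be solved to accuracy $\varepsilon$ at cost $\lesssim\varepsilon^{-\theta}$. By Lemma 1(iii), the old and new conditional means of $\Pi u_n$ are both within $O(\varepsilon)$ of $\Pi u_n$ in $L^2$. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ by a constant finishes the proof. ∎

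The exponent $2(\gamma+1)/s$ is not caused by the randomness of the forcing. It persists when the method designs its own perturbations.

**Theorem 2 (Chosen forcing).** *For every sufficiently small $\varepsilon$ there are $N\eqsim\varepsilon^{-2/s}$, a noise level $\sigma$, and a family of problems in $\mathcal F_\infty(\sigma,\sigma)$, with $\omega\sim N(0,I_N)$, $\xi$ linear in $\omega$ and $\Psi^\ell=\mathcal P_\ell\Psi$, for which the following holds. Even if it may choose $\omega\in\mathbb R^N$ in each call, a method with error at most $\varepsilon$ on this family has worst-case expected cost $\gtrsim\varepsilon^{-2(\gamma+1)/s}$.*

*Proof.* Fix a small constant $t>0$. Let $N$ be the largest power of two with $\varepsilon N^{s/2}\le t^2$, and let $\sigma^2=N^{-1-s}$. Draw an $N\times N$ matrix $\Theta$ with independent $N(0,t/N)$ entries. Take $u_0=0$, $F=0$ and $\Pi=I$. Place $\xi=\sigma\Theta\omega$ on the coordinates $N+1,\dots,2N$, and observe these coordinates with $\Gamma=\sigma^2I$.

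The family consists of the problems with $\|\Theta\|\le100\sqrt t\le1$. By (G3) it has probability at least $49/50$. Its members are admissible because $\|\xi\|_2^2\le N^{-s}$ and $\hat C_n\le\sigma^2I$. Calls with $N_\ell\le N$ return zero.

Put $z=y_n/\sigma$ and $g=z/\|z\|$. Then $\hat m_n=\sigma\Theta\Theta^\top(I+\Theta\Theta^\top)^{-1}z$, so $\hat\theta=\tilde m/(\sigma\|z\|)$ satisfies
$$\|\hat\theta-\Theta\Theta^\top g\|\le\frac{\|\tilde m-\hat m_n\|}{\sigma\|z\|}+\|\Theta\|^4 .$$
Suppose the expected number of calls with $N_\ell>N$ is at most $N/200$ throughout the family, and interrupt the method if it asks for more than $N/4$ of them. By Markov's inequality and (G2), with probability at least $9/10$,
$$\|\hat\theta-\Theta\Theta^\top g\|\lesssim\varepsilon N^{s/2}+t^2\lesssim t^2. \tag{3.8}$$

Now reveal to the method, at the start, the pairs $(\omega_i,\Theta\omega_i)$ that generated the signal. For $N\ge4n$ it sees $\Theta$ on a subspace of dimension at most $N/2$, and we enlarge this subspace to dimension exactly $N/2$. Orthonormalize the successive directions. Each is determined by the past, so rotation invariance and induction show the following. Given all that has been seen, the restriction $\Theta'$ of $\Theta$ to the orthogonal complement still has independent $N(0,t/N)$ entries.

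Thus $\Theta\Theta^\top g$ is a known vector plus $\Theta'\Theta'^\top g$. Condition also on $\Theta'^\top g$, whose squared norm has law $(t/N)\chi^2_{N/2}$. The component of $\Theta'\Theta'^\top g$ orthogonal to $g$ is then centered Gaussian, with covariance $(t/N)\|\Theta'^\top g\|^2I_{N-1}$. Its norm tends to $t/\sqrt2$ in probability as $N\to\infty$. By (G2), for large $N$, every estimator misses $\Theta\Theta^\top g$ by at least $t/2$ with probability at least $1/2$.

This contradicts (3.8) when $t$ is small. The worst-case expected cost is therefore at least $N^{1+\gamma}/200$. ∎

The last result of this section compares Corollary 1 with the cost on one level.

**Theorem 3 (One level suffices for rough fields).** *Let $\beta\le d$. For all $0<\varepsilon\le c_0$ and $0<\sigma\le1$, there is an ensemble method using a single level whose error on $\mathcal F_\infty(\sigma,\sigma)$ is at most $\varepsilon$ and whose cost is $\lesssim\varepsilon^{-2(\gamma+1)/s}$.*

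*Proof.* By adding noise as in the proof of Corollary 1, it suffices to obtain error $O(\varepsilon)$ when $\varepsilon\le c_0\rho$. Let $\ell_0=L$ be the smallest level with $\delta_L\le\varepsilon$, and let $M=\lceil c_2r\rho^2\varepsilon^{-2}\rceil$. Then (3.3) holds and $\mathcal E\lesssim\varepsilon$, so Lemma 4 applies. Since $s\le1$, one has $r\rho^2\eqsim\rho^{2-2/s}\lesssim\varepsilon^{2-2/s}$. Hence both $M$ and $N_L$ are $\lesssim\varepsilon^{-2/s}$. ∎

## 4. A concrete example

Let $\mathcal H$ be the space of mean-zero square integrable functions on the circle $[-\pi,\pi]$, with its real Fourier basis. The operator $A=-\partial_x^2$ has eigenvalues $\lambda_j=\lceil j/2\rceil^2$. Consider
$$du=-Au\,dt+B\,dW,\qquad u(0)=0,\qquad \|B-I\|\le b_0,$$
where $W$ is a cylindrical Wiener process and $b_0\in(0,1/3]$ is fixed. The equation with $B=I$ is the example of [7, Section 4]. Here $B$ is accessible only through the solvers, and constants may depend on $b_0$.

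Let $\Psi$ be the solution map over unit time, and let $\Psi^\ell=\mathcal P_\ell\Psi$. Then $F=e^{-A}$, and $\xi$ has covariance
$$Q_B=\int_0^1e^{-tA}BB^*e^{-tA}\,dt\le A^{-1}.$$
So Assumption 1 holds with $\beta=d=1$.

Take $n=1$ and $\Pi=I$, and observe the first $m$ coefficients with $\Gamma=\sigma^2I$ and $\sigma=1/m$. Using $y_1$ to estimate $u_1$ gives $\|\hat C_1\|\le\max\{\sigma^2,\lambda_{m+1}^{-1}\}\le4\sigma^2$. The field is therefore fully observed.

**Proposition 1.** *For every sufficiently small $\varepsilon$ there is $m\eqsim\varepsilon^{-2}$ with the following property. If an ensemble method computes $\hat m_1$ with error at most $\varepsilon$ for all $\|B-I\|\le b_0$, then for some such $B$ it makes an expected number $\gtrsim\varepsilon^{-2}$ of calls with $N_\ell\gtrsim\varepsilon^{-2}$.*

*Proof.* Fix a small constant $t>0$, and put $N=\lfloor t^4\varepsilon^{-2}\rfloor$ and $m=3N$. Let $D_1$ and $D_2$ be the diagonal blocks of $Q_I^{1/2}$ on the coordinates $(N,2N]$ and $(2N,3N]$. Their diagonal entries are $\eqsim1/N$.

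Draw an $N\times N$ matrix $\Theta$ with independent $N(0,t^2/N)$ entries. By (G3), $\|\Theta\|\le100t\le1$ with probability at least $49/50$. In a vector with law $N(0,Q_I)$, replace the two blocks by $D_1a$ and $D_2(\Theta a+\zeta)$, where $a,\zeta$ are fresh independent standard Gaussian vectors. The covariance becomes $Q_I+Z$, with
$$Z=\begin{pmatrix}0&D_1\Theta^\top D_2\\ D_2\Theta D_1&D_2\Theta\Theta^\top D_2\end{pmatrix},\qquad \|Z\|\lesssim\|\Theta\|N^{-2}\quad\text{if }\|\Theta\|\le1 .$$

This covariance is produced by a heat equation. Indeed, $X=\sum_{i\ge0}e^{-iA}(AZ+ZA)e^{-iA}$ satisfies
$$\int_0^1e^{-vA}Xe^{-vA}\,dv=\int_0^\infty e^{-vA}(AZ+ZA)e^{-vA}\,dv=Z .$$
Since $I\le A\lesssim N^2I$ on the two blocks, $\|X\|\lesssim\|\Theta\|$. For small $t$ and $\|\Theta\|\le100t$, the operator $B=(I+X)^{1/2}$ thus satisfies $\|B-I\|\le b_0$ and $Q_B=Q_I+Z$.

Let $y=(y^{(1)},y^{(2)})$ be the data on the two blocks, and put $\Sigma_i=D_i^2+\sigma^2I$. On these blocks the filter mean is $y-\sigma^2(\operatorname{diag}(\Sigma_1,\Sigma_2)+Z)^{-1}y$. By the resolvent identity, its second block equals
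$$(I-\sigma^2\Sigma_2^{-1})y^{(2)}+\sigma^2\Sigma_2^{-1}D_2\,\Theta w+O(\|\Theta\|^2\|y\|),\qquad w=D_1\Sigma_1^{-1}y^{(1)} .$$
The diagonal matrix $\sigma^2\Sigma_2^{-1}D_2$ has diagonal entries $\eqsim1/N$. The coordinates of $w$ are independent centered Gaussians with variances $\eqsim1$, and $\|y\|_2\lesssim N^{-1/2}$.

Suppose that the expected number of calls with $N_\ell>N$ is always at most $N/50$, and interrupt the method if it asks for more than $N$ of them. Put $g=w/\|w\|$. Solving the last display for $\Theta g$, with $\tilde m$ in place of $\hat m_1$ and the remainder dropped, gives an estimator $\hat\theta$. By Markov's inequality and (G2), with probability at least $4/5$,
$$\|\hat\theta-\Theta g\|\lesssim\sqrt N\,(\varepsilon+t^2N^{-1/2})\lesssim t^2 .$$

Calls with $N_\ell\le N$ do not involve $\Theta$. Each remaining call, and the data, can be simulated from one sample $(a,\Theta a+\zeta)$. For $t\le1/10$, Lemma 5 applies with $J=0$, $q=r=N$, $n=1$, $w_0=1$ and $v_0=t^2$. It shows that the error is at least $t/\sqrt{20}$ with probability at least $1/4$. For small $t$ this is a contradiction. ∎

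Suppose a call is charged $N_\ell$, so that $\gamma=1$. For each fixed observation model, the bound of [7] is $\varepsilon^{-2}$ up to logarithms. With the observations of Proposition 1, every ensemble method has worst-case cost $\gtrsim\varepsilon^{-4}$, and by Theorem 3 a single level attains this order.

## 5. Conclusion

For linear Gaussian spatial models over a fixed horizon, the worst-case solver cost of ensemble filtering has been determined as a function of the tolerance and the noise level. The exponents of [7] are optimal at a fixed noise level. For the mean of a fully observed field, they remain valid uniformly in the noise level exactly when $\beta\ge d(\gamma+1)$. For $\beta\le d$, the uniform cost is that of a single level.

The lower bounds apply to any larger class of models, including nonlinear ones. The upper bound is proved only in the linear Gaussian case. It treats the $n$ observations together and does not charge for the eigendecomposition or for solving (2.4).

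The lower bounds do not apply to methods that use an adjoint, or to smaller classes with known structure, such as the spatial decay of correlations exploited by localization. They show that additional information of some kind is needed if the multilevel saving is to be guaranteed for rough fields with accurate observations.

## Appendix A. Gaussian inequalities and adaptive regression

The following known facts were used.

**(G1)** A centered Gaussian vector in a Hilbert space satisfies $\mathbb E\|X\|^4\le3\|X\|_2^4$. Hence $\mathbb E[\|X\|^2\|X'\|^2]\le3\|X\|_2^2\|X'\|_2^2$ for any two such vectors.

**(G2)** For a centered Gaussian vector $X$ in $\mathbb R^p$ and a fixed $x$, one has $\mathbb P(\|X+x\|\ge c)\ge\mathbb P(\|X\|\ge c)$ (Anderson's inequality [2]). The Paley–Zygmund inequality gives $\mathbb P(\chi_p^2\ge p/10)\ge0.27$. The Chernoff bound gives $\mathbb P(\chi_p^2\le cp)\le\sqrt{ec}$ for $0<c<1/e$.

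**(G3)** A $q\times r$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt q+\sqrt r$; see [10].

**(G4)** Let $X$ be centered Gaussian in a separable Hilbert space, with covariance $Q\le I$. By Koltchinskii and Lounici [20, Corollary 2], there is an absolute constant $c$ such that, for $z\ge1$ and $M\ge\max\{z,\operatorname{Tr}Q\}$,
$$\mathbb P\Big(\|E_M[X\otimes X]-Q\|>c\sqrt{\max\{z,\operatorname{Tr}Q\}/M}\Big)\le e^{-z}.$$

The lower bounds in Theorem 1 and Proposition 1 reduce to the following experiment. Let $v_j,w_j>0$ for $0\le j\le J$, and put $t^2=\sum_jv_j$. Let $\Theta_j$ be independent $q\times r$ matrices with independent $N(0,v_j/r)$ entries, and let $\Theta=\sum_j\Theta_j$. A *sample of depth $j$* is
$$(a,\ \Theta_0a+w_0\zeta_0,\ \dots,\ \Theta_ja+w_j\zeta_j),$$
where $a\in\mathbb R^r$ and $\zeta_i\in\mathbb R^q$ are fresh independent standard Gaussian vectors.

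An observer with its own independent randomness receives $n$ free samples of depth $J$, and then selects a unit vector $g\in\mathbb R^r$. It goes on to request samples one at a time, choosing each depth from what it has already seen, and finally returns a vector $\hat\theta$. Let $\nu_j$ be the number of requested samples of depth at least $j$.

**Lemma 5 (Adaptive multilevel regression).** *If $\sum_j(nr+\nu_j)v_j^2/w_j^2\le rt^2/50$ always holds, then*
$$\mathbb P\big(\|\hat\theta-\Theta g\|\ge t\sqrt{q/(20r)}\big)\ge\tfrac14 .$$

*Proof.* The hypothesis bounds the number of samples. Condition on everything the observer has seen, including its own randomness. Its choices are functions of earlier observations, so they contribute no factor to the likelihood. The rows of all the $\Theta_j$ are therefore conditionally independent Gaussian vectors, and each row of $\Theta_j$ has precision matrix
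$$\Phi_j=\frac r{v_j}I+\frac1{w_j^2}\sum_{i\in I_j}a_ia_i^\top .$$
Here $I_j$ indexes all samples, free or requested, of depth at least $j$. Thus $\Theta g$ is conditionally Gaussian with covariance $\lambda I_q$, where $\lambda=\sum_jg^\top\Phi_j^{-1}g$.

Since $I-Z\le(I+Z)^{-1}\le I$ for $Z\ge0$,
$$0\le t^2-r\lambda\le\frac1r\sum_j\frac{v_j^2}{w_j^2}\sum_{i\in I_j}\langle a_i,g\rangle^2 .$$
For a free sample, $\mathbb E\langle a_i,g\rangle^2\le\mathbb E\|a_i\|^2=r$. A requested sample is drawn after $g$ and its depth have been fixed, so $\langle a_i,g\rangle^2$ has conditional mean one. Hence the inner sum has expectation at most $nr+\mathbb E\nu_j$, and $\mathbb E[t^2-r\lambda]\le t^2/50$.

By Markov's inequality, $\lambda\ge t^2/(2r)$ with probability at least $0.96$. By (G2), the conditional probability that $\|\hat\theta-\Theta g\|^2\ge\lambda q/10$ is at least $0.27$. The product of these two numbers exceeds $1/4$. ∎
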